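\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}

\newcommand{\scrabble}{\textsc{Scrabble}}
\newcommand{\geo}{\textsc{Geography}}
\newcommand{\A}{\mathtt{A}}

\begin{document}

\title{Scrabble with One Letter is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that generalized Scrabble is PSPACE-complete over a one-letter
alphabet, for every fixed rack size $k\ge 1$ and a suitable fixed dictionary
of at most eight words. For $k\ge5$ a dictionary with a single word suffices.
This answers the questions of Lampis, Mitsou and So{\l}tys on the smallest
alphabet and the smallest dictionary for which the game is hard.
\end{abstract}

\section{Introduction}

Scrabble is usually regarded as a game about words. A good player knows a large
dictionary and is skilled at rearranging the letters on her rack. Here we study
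what is left of the game when all tiles carry the same letter, so that a word
is nothing more than a length.

The complexity of two-player Scrabble was raised as an open problem by Demaine
and Hearn \cite{DH}. Lampis, Mitsou and So{\l}tys \cite{LMS} proved that the
game on an $n\times n$ board, with the order of the bag known in advance, is
PSPACE-complete, even when the alphabet, the dictionary and the rack have
constant size. In the preprint version of their paper the reduction uses twelve
letters, several dozen words and racks of fifteen tiles. They asked how small
the alphabet and the dictionary can be made, and specifically whether the game
with one letter is tractable. We know of no later work on these questions.
Related papers treat the filling of crosswords \cite{GHLM} and, in a spirit
close to ours, Tetris with one type of piece \cite{Tetris}.

We show that the one-letter game is PSPACE-complete for every rack size. The
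dictionaries are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Rack size & Lengths of the words & \\
\hline\hline
$k\ge5$ & $2k-1$ & Theorem \ref{thm:word}\\
$k=1$ & $5,11,17,18,24,30,36,37$ & Theorem \ref{thm:tile}\\
$k=2$ & $7,10,22,35$ & Theorem \ref{thm:reach}\\
$k\ge3$ & $7,10,22,43$ & Theorem \ref{thm:reach}\\
\hline
\end{tabular}
\end{center}

The first row makes the alphabet and the dictionary as small as possible at the
same time. For instance, with the usual rack of seven tiles the game is hard
when $\A^{13}$ is the only word. The second row does the same for the alphabet
and the rack. In all our instances the tiles on the board are connected and
spell only dictionary words. In the last row, for $k\ge7$, the hard positions
even arise, with their scores, from a legal game begun on the empty board.

Having one letter also removes the assumption that the order of the bag is
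known, since there is only one order. Our hardness results therefore apply
unchanged to the game with random draws and concealed racks.

We reduce from planar \geo\ \cite{LS} by way of a drawing on the grid. This is
a familiar route for board games; see \cite{YKSHO} for a recent example. From
\cite{LMS} we take the use of previously placed words to confine the players,
and the device of keeping the player to move from leading, which makes passing
useless. The new difficulty is that no letter can be reserved for walls, so
every tile we put down may become part of an unwanted move. We deal with this
by covering the entire board with a dense pavement of words. Each row and each
column can then be analysed separately.

\section{The one-letter model - Definitions}\label{sec:model}

We use the model of \cite{LMS}. The board has $n\times n$ cells, all tiles are
worth one point, and there are no bonuses or marked cells. Our alphabet is
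$\{\A\}$. We identify the word $\A^\ell$ with its length, so a
\emph{dictionary} $\Delta$ is a finite set of integers, all at least $2$.

\begin{definition}
A \emph{run} is a maximal horizontal or vertical sequence of consecutive tiles.
A board is \emph{valid} if its tiles form a connected set and every run has
length $1$ or a length in $\Delta$. A \emph{position} consists of a board, the
bag, two racks of at most $k$ tiles, two scores and the player to move.
\end{definition}

\begin{definition}
A \emph{move} puts one or more tiles from the rack on empty cells, at least one
of them next to an old tile. The new tiles must lie in a single run, the
\emph{main word}, whose length is in $\Delta$. Every perpendicular run of
length at least $2$ through a new tile must also have its length in $\Delta$.
The player scores the total length of all these words and refills her rack to
$k$ tiles.
\end{definition}

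The game ends when the player to move has no move or the bag is empty, and the
higher score wins. We also treat the variant \emph{with passes}, in which a
player may pass and some fixed number (at least two) of consecutive passes ends
the game. With one letter, exchanging tiles is the same as passing.

\begin{definition}
$\scrabble(\Delta,k)$ is the problem of deciding, for a position with a valid
board and player 1 to move, whether player 1 has a winning strategy.
\end{definition}

All our theorems hold both with and without passes. A game has at most $n^2$
moves, so the problem is in PSPACE and only hardness needs proof. In our
instances both racks are full and the bag holds more than $n^2$ tiles. The bag
then never runs out, and the available moves depend only on the board.

In \geo\ a token starts at a vertex $s$ of a directed graph. The players
alternately move it along an arc to an unvisited vertex, and a player who
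cannot do so loses. Lichtenstein and Sipser \cite{LS} proved that deciding the
winner is PSPACE-complete for planar bipartite graphs of maximum degree three.

Call a vertex a \emph{fork} if it has in-degree $1$ and out-degree $2$, and a
\emph{merge} if it has in-degree $2$ and out-degree $1$. A planar bipartite
instance is \emph{normal} if all vertices are reachable from $s$, the vertex
$s$ has in-degree $0$ and out-degree $1$, and every other vertex is a fork, a
merge, or has in-degree and out-degree $1$.

The following steps make an instance normal without changing the winner. Delete
the arcs entering $s$ and the unreachable vertices. If three arcs leave $s$,
let two of them leave instead from the end of a new path $s\to a\to b$. Move
the start to the beginning of a new path of two arcs that ends in $s$. Finally,
split each sink into sinks of in-degree $1$, and give each of these an arc into
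a new directed $4$-cycle. This last step adds four forced moves before the same
player is stuck.

\section{Tracks and pavements}\label{sec:common}

This section contains the construction shared by our three reductions. The
proofs of its two geometric lemmas appear in the appendix.

\subsection{Construction sketch}

We redraw the \geo\ instance with short horizontal and vertical arcs, so that
the token turns at every step. Each vertex becomes a cell of the board, and
visiting the vertex means putting a tile on that cell. Along each arc we
reserve a short part of its row or column, in which a move becomes possible
once the tail of the arc is filled. Everywhere else, every second row and every
second column is packed with words. These words keep the board connected and
leave no room for other moves.

\subsection{The track}

\begin{definition}
A \emph{track} is a normal instance of \geo\ with its vertices in
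$\mathbb{Z}^2$ such that:
\begin{itemize}
\item the arcs are horizontal or vertical segments that meet only in common
endpoints;
\item at each vertex the entering arcs are perpendicular to the leaving arcs;
\item no arc leads from a fork or from $s$ to a merge.
\end{itemize}
The two arcs leaving a fork form a segment, called a \emph{fork bar}. The two
arcs entering a merge form a \emph{merge bar}. Every other arc is a bar on its
own, called a \emph{wire}. The \emph{arms} of a fork bar or merge bar are the
lengths of its two arcs, in either order.
\end{definition}

Every vertex except $s$ thus lies on one horizontal and one vertical bar. It is
a \emph{head} on one of them and a \emph{tail} on the other. The vertex $s$ is
the tail of a wire and lies on no other bar.

\begin{lemma}\label{lem:track}
Fix positive integers $R,\gamma,\delta,\gamma',\delta'$ with $\delta$ and
$\delta'$ odd. A normal instance can be turned in polynomial time into a track
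with polynomially bounded coordinates and the same winner, in which
\begin{itemize}
\item every wire has length $1$ (\emph{short}) or $2$ (\emph{long});
\item fork bars have arms $(\gamma,\delta)$ and merge bars have arms
$(\gamma',\delta')$;
\item any two collinear bars are at distance at least $R$.
\end{itemize}
As a graph, the track differs from the given instance only in the lengths of
the paths joining $s$, the forks and the merges. The parities of these lengths
are preserved.
\end{lemma}

\subsection{The initial position}

Number the rows and columns of the board from $0$ to $2N$. The even rows and
columns are called \emph{lines}. A cell is a \emph{point} if both its
coordinates are even, a \emph{link} if exactly one is even, and a \emph{centre}
otherwise. Points and links alternate along a line. We refer to the cell
$(2x,2y)$ as the point $(x,y)$.

Each reduction specifies a dictionary, whose largest element we call $L$,
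together with the following data.

\begin{enumerate}
\item An integer $P\ge4$ with $2P-1\in\Delta$. A \emph{plank} is a word that
covers $P$ consecutive points of a line and the links between them.

\item A strictly increasing map $\varphi:\mathbb{Z}\to\mathbb{Z}$ with bounded
increments, no two of whose values differ by $1$ or by $P$. Up to a common
translation, the vertex $(X,Y)$ of the track is put at the point
$(\varphi(X),\varphi(Y))$. A line is \emph{busy} if it contains a bar and
\emph{free} otherwise. Of two consecutive parallel lines, at least one is free.

\item For each bar a \emph{stretch}. This is an interval of its line that
contains the bar, has bounded length, and begins and ends at points.

\item Possibly some \emph{fixed words} of length at least $4$, laid along the
stretches. They avoid the vertices of their bar, and the cell following either
end of a fixed word is an empty link or one of these vertices.
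\end{enumerate}

A \emph{pavement} divides the points of each line that lie outside the
stretches of that line into planks and single points, called \emph{spacers}.
Each line is then a sequence of \emph{pieces} (stretches, planks and spacers),
with one empty link between consecutive pieces. The tiles of the initial board
are those of the planks and the fixed words. Note that a spacer, or a point of
a stretch, may receive a tile from the perpendicular line.

\begin{lemma}\label{lem:pave}
If the constant $R$ is large enough, one can compute in polynomial time a board
size and a pavement with the following properties.
\begin{description}
\item[(P1)] Every stretch has a plank on each side. Between any two pieces of a
line that are not planks there are at least $L$ planks.
\item[(P2)] The line that crosses a spacer perpendicularly is free.
\item[(P3)] The tiles form a connected set, and so do the tiles of the planks
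on free lines alone.
\end{description}
\end{lemma}

Every vertex other than $s$ lies in the stretches of its two bars, and is
therefore empty. Consequently the runs of length at least $2$ are exactly the
planks and the fixed words, except that a tile on $s$ may join fixed words next
to it. In each reduction this will show that the board is valid.

\begin{fact}\label{fact:lines}
Suppose that $\min\Delta\ge6$, or that $k=1$ and $\min\Delta\ge4$. Then no move
ever puts a tile on a centre. Hence every main word lies along a line, and a
tile put on a link creates no word perpendicular to the line of that link.
\end{fact}

\begin{proof}
Consider the first move that fills a centre. Its main word lies, say, in an odd
row. If $k=1$ this word has length at most $3$, which is impossible. Otherwise
it contains three consecutive centres, all newly filled. The vertical run
through each of them has length at most $3$, so it must have length $1$. Both
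neighbouring even rows thus have three consecutive empty links. One of these
rows is free, and by (P1) a free line has at most two consecutive empty links.
\qed
\end{proof}

\subsection{Keeping score}

Suppose that $s$ carries a tile. We regard the filled vertices as visited, and
the one filled last as holding the token. The board \emph{simulates} the track
if the following holds after any sequence of moves: every move fills exactly
one vertex, which is an unvisited out-neighbour of the token, and every such
out-neighbour is filled by some move.

\begin{fact}\label{fact:score}
Suppose that the board simulates the track. Suppose also that, in every play
without passes, player 1 is strictly ahead after each of her moves, but not at
the start and not after any move of player 2. Then player 1 wins the Scrabble
game, with or without passes, if and only if she wins \geo.
\end{fact}

\begin{proof}
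The winner of \geo\ follows a winning strategy and answers each pass by a pass.
The actual moves then alternate between the players, and the game can end only
when the next move of \geo\ belongs to the loser. At that time player 1 is
strictly ahead exactly if the loser is player 2. \qed
\end{proof}

\section{Hardness with a single word}\label{sec:word}

In our first reduction it is the size of the rack that keeps the players on the
track. The word along an arc lacks $k+1$ tiles, and the previous move supplies
one of them.

\begin{theorem}\label{thm:word}
For every fixed $k\ge5$, $\scrabble(\{2k-1\},k)$ is PSPACE-complete.
\end{theorem}

Put $m=k-1\ge4$, so that the only word has length $L=2m+1$. Let $P=m+1$ and
$\varphi(X)=\lfloor mX/2\rfloor$. Consecutive values of $\varphi$ differ by at
least $2$, and $\varphi(X+2)=\varphi(X)+m$. Hence no two values differ by $1$
or by $m+1$. All arms are $(1,1)$ and there are no fixed words.

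For a bar whose smallest coordinate along its line is $X$, the stretch extends
between the following points:
\begin{itemize}
\item from $\varphi(X)$ to $\varphi(X+2)$ for a long wire;
\item from $\varphi(X)-1$ to $\varphi(X+2)-1$ for a short wire;
\item from $\varphi(X)-1$ to $\varphi(X+2)+1$ for a fork bar or a merge bar.
\end{itemize}
In each case, the points of the stretch outside the bar have positions along
the line that are not values of $\varphi$.

\begin{fact}\label{fact:covered}
Every point of a stretch that is not a vertex of its bar carries a tile, and so
does $s$.
\end{fact}

\begin{proof}
Let $z$ be such a point in a stretch that is, say, horizontal. By (P2), $z$ is
not a spacer of its column. If $z$ also lay in a vertical stretch, both its
coordinates would be values of $\varphi$. It would then lie on both bars and be
a common vertex of the two, contrary to its choice. So $z$ lies in a vertical
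plank. \qed
\end{proof}

For $k=5$ the stretches look as follows. Here and below, $t$ is a tail, $h$ is
a head and a dot is an empty link.
\[
\begin{array}{ll@{\qquad}ll}
\text{long wire:} & t\cdot\A\cdot\A\cdot\A\cdot h &
\text{fork:} & \A\cdot h\cdot\A\cdot t\cdot\A\cdot h\cdot\A\\
\text{short wire:} & \A\cdot t\cdot\A\cdot h\cdot\A &
\text{merge:} & \A\cdot t\cdot\A\cdot h\cdot\A\cdot t\cdot\A
\end{array}
\]

\begin{fact}\label{fact:sim1}
The board simulates the track, and every move scores $L$.
\end{fact}

\begin{proof}
A main word cannot overlap or abut a plank of its own line, since the resulting
run would be longer than $L$. By Fact \ref{fact:lines} and (P1), it therefore
lies inside a stretch. We list the intervals of $L$ cells in a stretch.

The stretch of a wire is itself such an interval. It contains $m$ links and the
two ends of the wire, and we call it the \emph{slot} of that arc.

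In the stretch of a fork bar or merge bar, number the points from $0$ to $m+2$.
The vertices are at $1$, $c$ and $m+1$, where $3\le c\le m-1$. There are five
intervals of $L$ cells. The two outer ones run from point $0$ to point $m$ and
from point $2$ to point $m+2$. Each contains $m$ links and exactly two
vertices, the ends of one arc, and we call it the slot of that arc. The middle
interval contains $m$ links and three vertices. The remaining two contain $m+1$
links and two vertices.

Assume by induction that each earlier move filled the slot of the arc travelled
by the token. No move is possible in a stretch that has been used, because any
two intervals of $L$ cells in it overlap. In an unused stretch all links are
empty. So are all vertices, except possibly for one tail that holds the token.
An interval that is not a slot thus needs at least $m+2>k$ tiles. By Fact
\ref{fact:covered}, a slot needs $m+1=k$ tiles if its tail holds the token, and
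$k+1$ tiles otherwise.

It follows that only the slot of an arc leaving the token can be played, and
only if its stretch is unused. The latter is equivalent to the head of the arc
being unvisited. Conversely, such a slot can be played. The links at its two
ends are empty. The links on the other two sides of the head are empty as well,
because all words on the board begin and end at points and the head is empty.
The move therefore forms exactly one word, of length $L$. \qed
\end{proof}

The board is valid, since its only words are planks. Give player 2 a lead of
one point. Facts \ref{fact:sim1} and \ref{fact:score} now prove Theorem
\ref{thm:word}.

\section{Hardness with a single tile on the rack}\label{sec:tile}

In the second reduction each move completes two words at once, and it is their
lengths that record where the token is.

\begin{theorem}\label{thm:tile}
For $\Delta=\{5,11,17,18,24,30,36,37\}$, $\scrabble(\Delta,1)$ is
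PSPACE-complete.
\end{theorem}

Let $P=19$, so that planks have length $L=37$, and let $\varphi(X)=3X$. An arc
of length $1$, $2$ or $3$ then has $5$, $11$ or $17$ cells between its ends.
Fork bars have arms $(2,1)$ and merge bars have arms $(3,3)$. Writing $[\ell]$
for a fixed word of length $\ell$, the stretches are, up to reversal,
\[
\begin{array}{ll@{\qquad}ll}
\text{short wire:} & [30]\,t\,[5]\,h &
\text{fork:} & h\,[11]\,t\,[5]\,h\\
\text{long wire:} & [24]\,t\,[11]\,h &
\text{merge:} & t\,[17]\,h\,[17]\,t .
\end{array}
\]
By (P2), $s$ is not a spacer of the line perpendicular to its wire. It thus
lies in a plank or a fixed word of that line and carries a tile. This tile
joins the two fixed words of the wire into a run of length $36$, so the board
is valid.

\begin{fact}\label{fact:sim2}
The board simulates the track.
\end{fact}

\begin{proof}
Centres cannot be filled, by Fact \ref{fact:lines}. Every empty link is next to
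the end of a plank, so filling it would create a run longer than $37$. An empty
point that is not a vertex is a spacer of both its lines and has no tile next
to it. Hence every move fills a vertex.

Assume by induction that the filled vertices form a path from $s$ to the token.
Let $v$ be an empty vertex, and consider the run that a tile on $v$ would
create along the bar on which $v$ is a head.
\begin{itemize}
\item If no in-neighbour of $v$ is filled, the run has length $6$, $12$ or
$35$.
\item If an in-neighbour is filled but does not hold the token, then it is a
fork that the token left by its other arc. The run has length $19$.
\item Otherwise the token is on the only filled in-neighbour. The run has length
$37$ on a wire, $18$ on a fork bar and $36$ on a merge bar.
\end{itemize}
Only in the last case is the length in $\Delta$. The run along the bar on which
$v$ is a tail is always a word. Its length is $36$ on a wire and $17$ on a fork
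bar. On a merge bar it is $18$ if the merge is unvisited, and $37$ if the merge
has been visited from the other tail. \qed
\end{proof}

Moves no longer have equal scores, so we prepare the \geo\ instance before
applying Lemma \ref{lem:track}. For each merge $v$ of the normal instance,
replace the arc $v\to z$ leaving it by
\[
v\to a,\qquad a\to b\to v',\qquad a\to b'\to v',\qquad v'\to d\to z,
\]
where $a,b,b',v',d$ are new. This inserts four moves that are always available,
so the instance stays normal and keeps its winner. The token now meets the
merges in consecutive pairs $v,v'$, and the two members of a pair are entered
by different players. The same holds in the track, since parities are
preserved.

\begin{fact}\label{fact:lead}
If player 2 starts with a lead of $36$ points, the scores satisfy the
hypothesis of Fact \ref{fact:score}.
\end{fact}

\begin{proof}
Let $u_j\ge17$ be the length of the word that move $j$ forms along the bar on
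which the filled vertex is a tail, and put $u_0=36$. Let $y_j=17$ if move $j$
fills a merge, and $y_j=0$ otherwise. The other word formed by move $j$ has
length $u_{j-1}+1+y_j$. After $i$ moves the lead of player 1 is therefore
\[
-u_0+\sum_{j=1}^{i}(-1)^{j-1}(u_{j-1}+1+y_j+u_j)
=\begin{cases}
Y_i+u_i+1 & \text{if $i$ is odd,}\\
Y_i-u_i & \text{if $i$ is even,}
\end{cases}
\]
where $Y_i=\sum_{j\le i}(-1)^{j-1}y_j$. The pairing of the merges gives
$|Y_i|\le17$. So the lead is positive for odd $i$ and at most $0$ for even $i$.
\qed
\end{proof}

Facts \ref{fact:sim2}, \ref{fact:lead} and \ref{fact:score} prove Theorem
\ref{thm:tile}.

\section{Hardness for the other rack sizes and for reachable positions}
\label{sec:reach}

Call a position \emph{reachable} if it results from a game without passes that
starts with an empty board and zero scores. The opening move puts a word of at
most $k$ tiles anywhere on the board. The positions of the last two sections
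are not reachable, because all their words are longer than the rack. Our third
reduction removes this objection for $k\ge7$, and it covers the remaining rack
sizes $2$, $3$ and $4$.

\begin{theorem}\label{thm:reach}
Let $L=35$ if $k=2$, and $L=43$ if $k\ge3$. Then $\scrabble(\{7,10,22,L\},k)$
is PSPACE-complete. For $k\ge7$ it remains so when restricted to reachable
positions.
\end{theorem}

\subsection{The initial position}

Let $P=4$, so that planks have length $7$, and let $\varphi(X)=6X$. An arc of
length $1$ or $2$ then has $11$ or $23$ cells between its ends. Fork bars have
arms $(1,1)$ and merge bars have arms $(2,1)$. Up to reversal, the stretches are
\[
\begin{array}{ll@{\qquad}ll}
\text{short wire:} & t\cdot[10]\,h\,[22] &
\text{fork:} & [22]\,h\,[10]\cdot t\cdot[10]\,h\,[22]\\
\text{long wire:} & t\cdot[22]\,h\,[10] &
\text{merge:} & t\cdot[22]\,h\,[10]\cdot t .
\end{array}
\]
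As in Section \ref{sec:tile}, $s$ receives a tile from the perpendicular line.
Its two neighbours along its own line are empty, so the board is valid. We call
a head together with the two fixed words beside it a \emph{body}. A body has
$33$ cells.

\subsection{The moves}

\begin{fact}\label{fact:sim3}
The board simulates the track. Every move forms exactly one word, which has
length $L$. This word contains the tail and the body of the arc travelled. It
contains no other fixed word and no link next to another tail of its line.
\end{fact}

\begin{proof}
Assume this for all earlier moves, and let $W$ be the main word of the next
move. By Fact \ref{fact:lines} it lies along a line. It cannot overlap or abut
a word played earlier along that line, since such a word has the maximum length
$L$. So the cells of $W$ are as on the initial board, except that a tail may
have been filled. Moreover, $W$ contains every plank or fixed word of its line
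that it overlaps or abuts. By (P1), it meets or abuts at most one piece that is
not a plank.

Suppose first that $W$ contains no head of a bar on its line. There are three
cases.
\begin{itemize}
\item $W$ contains no fixed word. Then it consists of $j\ge1$ planks, the
$j-1$ links that follow all but the last of them, and at most two more cells at
a spacer or a tail. As it includes a new tile, its length is at least $8$, and
this length is $7$, $0$ or $1$ modulo $8$.
\item $W$ contains one fixed word. It extends that word, away from the head, by
$1$ or $2+8j$ cells ($j\ge0$) if there is a tail on that side, and by $8j$
cells ($j\ge1$) otherwise. For the word $[10]$ this gives the lengths $11$,
$12+8i$ and $18+8i$, and for $[22]$ the lengths $23$, $24+8i$ and $30+8i$,
where $i\ge0$.
\item $W$ contains two fixed words. Then it is the middle $[10]\cdot t\cdot[10]$
of a fork and has length $23$.
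\end{itemize}
Since $L\equiv3\pmod 8$ and $L\ge35$, none of these lengths is in the
dictionary.

Hence $W$ contains an empty head, and with it the whole body. Its length must
be $L$, so it extends the body by $L-33$ cells in total. This is $2$ for $k=2$
and $10$ for $k\ge3$. On a side without a tail, the possible extensions of at
most $10$ cells are $0$ and $8$. On a side with a tail they are $0$, $1$, $2$
and, except in a fork, $10$. The extensions $2$ and $10$ include the tail.

For $k\ge3$ the total is therefore $2+8$ or $10+0$. For $k=2$ it is $2+0$,
because $1+1$ needs three tiles. In every case $W$ contains exactly one tail,
and it has the form claimed.

This tail must already be filled. Otherwise it is the empty head of a
perpendicular body, and filling it would create a run of length $33$. The tail
also holds the token, because otherwise it would lie in a word played earlier
along the line of $W$.

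Conversely, suppose that an arc leads from the token to an unvisited head. Then
no word has been played on its bar. For $k=2$ use the extension $2+0$, which
takes two tiles. For $k\ge3$ use $2+8$ on a wire or a fork bar and $10+0$ on a
merge bar, which takes three tiles. The new tiles go on the head and on links.
The head is an empty tail of the perpendicular bar, so by induction the links
next to it on that line are empty. No second word is formed, and the move is
legal. \qed
\end{proof}

By Fact \ref{fact:score}, the reduction is correct whenever player 2 starts
with a lead of $d$ points, where $0\le d<L$. This proves the first part of
Theorem \ref{thm:reach}. The next fact proves the second part.

\subsection{Reaching the position from the empty board}

\begin{fact}
For $k\ge7$ the initial board arises in a game from the empty board, after
which the player who moved last leads by $d$ points, with $0\le d\le22$. This
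game can be computed in polynomial time.
\end{fact}

\begin{proof}
Each fixed word has one end at a point and the other end next to a head. Number
its cells from $1$, starting at the former. The players alternately make the
following moves.
\begin{enumerate}
\item They play the planks of the free lines, in an order in which each plank
after the first crosses an earlier one. Such an order exists by (P3).
\item They play the planks of the busy lines. They also play cells $1$ to $7$
of every fixed word, and cells $9$ to $15$ of every fixed word of length $22$.
Each of these words crosses a free line, where by (P2) it finds a tile.
\item They complete the fixed words of length $10$, with at most three tiles
each.
\item They complete the fixed words of length $22$. The cells concerned are $8$
and $16$ to $22$. One of the points $17$ and $19$ lies on a free line and is
already filled, so seven tiles suffice.
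\end{enumerate}
Every word played is followed at each end by an empty link or an empty head. No
move forms a second word. Indeed, all centres stay empty. Also, a word that
covers a link covers both neighbouring points unless one of them is a head, and
no head is filled.

The scores of the moves thus form a nondecreasing sequence
$7,\dots,7,10,\dots,10,22,\dots,22$. After each move, the lead of its player is
the score of that move minus the previous lead of the opponent. By induction it
lies between $0$ and the score of that move. We name the players so that the
last move is made by player 2. \qed
\end{proof}

\section{Conclusions}

One letter is enough to make Scrabble PSPACE-complete at every rack size, and
for racks of at least five tiles one word is enough as well. The difficulty of
the game can thus come from the geometry of the board alone, with no help from
vocabulary, chance or hidden information.

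We have not made all three parameters minimal at once, and the one-word game
with $k\le4$ remains open. For $k=1$ only the dictionaries $\{\A^2\}$ and
$\{\A^3\}$ allow any move on a valid board, and the second seems a natural next
target. Our reachable positions use four words. Can a single word give hard
positions that are reachable from the empty board?

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma \ref{lem:track}}

\begin{proof}
Inserting two new vertices into an arc does not change the winner. If the head
of the arc is unvisited, two forced moves are added. If it is visited, the
player who enters the arc is stuck at her next turn. We may therefore assume
that the underlying graph is simple. For the same reason, it suffices to
replace each path joining $s$, the forks and the merges by a path of the same
parity.

\emph{A diagonal drawing.}
A planar graph of maximum degree at most four has a crossing-free drawing on a
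grid of polynomial size in which the edges follow grid lines, and such a
drawing can be found in polynomial time \cite{V,TT}. Take one for our graph.

At a fork or a merge the three edges form a T. We want its stem to be the arc
entering the fork or leaving the merge. Suppose that this fails, say because
that arc lies to the east and the others to the west and south. After refining
the grid, let the western edge start northwards and then step west and south to
rejoin its route. The eastern edge is now the stem.

Apply the map $(x,y)\mapsto K(x-y,x+y)$ for a large constant $K$. Call $s$, the
forks, the merges and the bends of the drawing \emph{nodes}. The nodes are
joined by diagonal \emph{segments}. Two segments with no common node are at
distance at least $K$, and so are a segment and a node not on it. Two segments
with a common node make an angle of at least $90^\circ$.

\emph{Figures at the nodes.}
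For a fork, take the bar with vertices $(-\gamma,0)$, $(0,0)$ and $(\delta,0)$,
and attach three staircases, which we call \emph{legs}:
\[
\begin{array}{ll}
\text{south-east (the stem):} & (0,0),\ (0,-2),\ (2,-2),\ (2,-4),\ \dots\\
\text{north-east:} & (\delta,0),\ (\delta,2),\ (\delta+2,2),\ (\delta+2,4),\ \dots\\
\text{south-west:} & (-\gamma,0),\ (-\gamma,-1),\ (-\gamma-2,-1),\ (-\gamma-2,-3),\ \dots
\end{array}
\]
All later steps have length $2$. The legs are disjoint, and no two bars of this
figure are collinear. Indeed, the central bar is in row $0$, and the horizontal
steps of the three legs use negative even, positive, and negative odd rows,
respectively. Their vertical steps use nonnegative even, positive odd, and
negative columns.

For a merge, use the same figure with $\gamma'$ and $\delta'$. For a bend, use
the wire from $(0,0)$ to $(1,0)$ and the first two legs with $\delta=1$. For
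$s$, use one leg whose steps all have length $2$.

Put the appropriate figure at each node, and turn it by a symmetry of the
square so that its legs follow the segments at that node. At a fork or merge,
reflection in the diagonal of the stem preserves the three directions of the
legs and exchanges horizontal with vertical. The same freedom exists at $s$. We
use it to make the arcs leaving such a node horizontal if the node is on the
same side of the bipartition as $s$, and vertical otherwise.

\emph{Joining the legs.}
Cut each leg at distance about $\rho$ from its node, for a constant $\rho$ much
smaller than $K$. Consider a segment, which we may assume to head north-east.
Cut its lower leg after a vertical step and its upper leg after a horizontal
step. The two loose ends differ by a vector $(a,b)$, where $a$ and $b$ are
large and $|a-b|$ is bounded in terms of the arms alone.

If $a\ge b$, join the ends by $a-b$ pairs of steps ``$2$ east, $1$ north'',
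followed by $2b-a$ pairs ``$1$ east, $1$ north''. If $a<b$, use $b-a$ pairs
``$1$ east, $2$ north'', followed by $2a-b$ pairs ``$1$ east, $1$ north''.

Every segment has now become a monotone staircase with steps of length $1$ or
$2$. It stays within a distance $C$ of the segment, where $C$ depends only on
the arms. Its corners are vertices of the track, and its steps are directed
like the path it replaces.

\emph{Verification.}
A monotone staircase does not cross itself and has no two collinear steps. Now
take two bars at distance less than $R$ that are not steps of the same
staircase. If $K$ is large, both are within distance $O(R+C)$ of a common node.
If $\rho$ is large, both then belong to the figure of that node. So they are
not collinear, and they meet at most in a common vertex. Choosing first $\rho$
and then $K$, we obtain a track with the three listed properties.

Horizontal and vertical arcs alternate along every directed path of the track.
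By our choice of the directions at $s$, the forks and the merges, each path
between them has the same parity as before. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:pave}}

\begin{proof}
In this proof all coordinates count points, and rows and columns are lines. Put
$M=4P^2L$. Take $R$ so large that at least $M$ points separate any two
stretches on a common line. Translate the track and choose $N$ so that $P$
divides $N+1$ and all stretches lie in $[M,N-M]^2$.

\emph{Busy lines.}
Consider a maximal interval of points outside the stretches of a busy line. It
has at least $M$ points; let $r<P$ be their number modulo $P$. Starting at one
end, do the following $r$ times. Lay $L$ planks, lay one more if the next point
is on a busy perpendicular line, and then leave one spacer. No two busy lines
are at distance $P$, so this spacer is on a free line. The number of points
that remain is a multiple of $P$ and at least $LP$. Fill them with planks.

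\emph{Free lines.}
A \emph{plain} line consists of planks only. A \emph{shifted} line has exactly
$P$ spacers. The first two are the points $0$ and $LP+1$. The other $P-2$ are
at the far end, with $L$ planks between consecutive ones and the last at the
point $N$. All other points are covered by planks. These spacers lie outside
$[M,N-M]$, hence on free lines.

Divide the columns into \emph{strips} of $P$ consecutive columns. Each strip
has at least two free columns, and we make one of them shifted. We also make
row $1$ shifted. All other free lines are plain. Properties (P1) and (P2) now
hold.

We need one observation about a shifted line. Let $0<jP\le N$. Between its
$i$th and $(i+1)$st spacers the planks begin at points congruent to $i$ modulo
$P$, for $1\le i\le P-1$. The spacers other than the first and the last have
residues $1,\dots,P-2$. So the points $jP-1$ and $jP$ lie in a common plank.

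This plank crosses a free line at $jP-2$ or $jP-1$, and another at $jP$ or
$jP+1$. This is clear if the lines at $jP-1$ and $jP$ are both free. Otherwise
the plank lies between the second and third spacers. It then ends at $jP+1$ and
covers all four of these points, and of two consecutive lines one is free.

\emph{Connectivity.}
Cut each strip into blocks of $P\times P$ points. Every block is crossed by a
plain row and a plain column. The planks of the plain lines inside the block
span it fully, so they form a connected set, which we call its \emph{core}.

Every vertical word crosses a plain row, and so meets a core of its strip.
Indeed, a plank crosses at least two free rows, and a fixed word crosses a free
row in $[M,N-M]$. By the observation, the shifted column of a strip joins the
cores of consecutive blocks of that strip. Here the rows involved are plain
because $jP-2\ge2$. Hence the cores and the vertical words of each strip form a
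connected set.

A horizontal word outside the cores lies in row $1$ or in a busy row. Neither
contains a spacer of a free column, so the word crosses a plank of a free
column. Finally, by the observation, the planks of row $1$ join every strip to
the next. Thus all tiles are connected. Only planks of free lines were used to
make the connections, so these planks are connected on their own. This proves
(P3). \qed
\end{proof}

\end{document}
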